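# Finite width splits the edge of chaos for the critical points of deep random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** At infinite width, the expected number of critical points of a random network on a $d$-dimensional sphere is bounded in the ordered phase, of order $L^{d/2}$ at the edge of chaos, and exponential in the depth $L$ in the chaotic phase. We determine the depth law at finite width, for Gaussian networks with biases and a sigmoidal activation. On any closed $d$-dimensional input manifold, the expected number of critical points of each index is of order $L^{\mu-1}\rho_*^L$. Here $\rho_*$ is the largest growth rate of expected $k$-dimensional volume over $0\le k\le d$, and $\mu$ is the number of dimensions attaining it. For tanh we compute these rates to first order in the inverse width. At every sufficiently large width, the expected count at the edge of chaos is bounded in depth. The single mean-field transition splits into $d$ transitions, and at the first of them growth is linear, whatever the dimension.

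## 1. Introduction

The number of critical points is a basic measure of the complexity of a function. For a classifier it bounds the Betti numbers of every decision region, which have been used to compare deep and shallow architectures [1]. Averaged over a random readout, it is the total absolute curvature of the last hidden representation. For curves, this is the quantity by which Poole et al. [2] measured the expressivity of random networks.

Its dependence on depth is understood at infinite width. It is governed by the susceptibility $\chi_1$, whose critical value $\chi_1=1$ defines the edge of chaos [2, 3]. Di Lillo [4] showed that the limiting Gaussian field on the $d$-sphere has an expected number of critical points of order $1$, $L^{d/2}$ or $\chi_1^{dL/2}$, according as $\chi_1<1$, $\chi_1=1$ or $\chi_1>1$.

That result sends the width to infinity first. It leaves open what happens when layers are added to a network of given width. The output is then not Gaussian, and its Hessian involves long products of dependent random matrices.

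We settle this question up to constant factors. Let $\rho_k$ be the growth rate per layer of the expected volume of a $k$-dimensional tangent element, with $\rho_0=1$. Theorem 1 shows that the expected number of critical points of each index is comparable to

$$\sum_{\Delta_0+\dots+\Delta_d=L}\rho_0^{\Delta_0}\rho_1^{\Delta_1}\cdots\rho_d^{\Delta_d}.$$

Powers of $L$ therefore arise exactly from ties for the largest rate. At infinite width all $d+1$ rates meet at $\chi_1=1$. For tanh at large width $n$ we prove

$$\log\rho_k=\frac k2\log\chi_1-\frac{\alpha k+\beta k^2}{n}+o(1/n),$$

with $\alpha,\beta>0$ along the whole critical line. The sign of $\beta$ separates the ties, and the two signs together place the edge of chaos inside the bounded phase (Theorem 2).

The results concern expectations at initialization. The constants in the growth law are independent of depth but may depend on width.

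## 2. Related work

**Critical points at infinite width.** The closest work is that of Di Lillo [4], who applies the Kac–Rice formula to the limiting field and obtains depth asymptotics for each index. The three regimes match those found for the angular power spectrum in [5]. Our index-by-index estimates are the finite-width counterpart. Both the threshold and the critical exponent change.

**Geometry of finite networks.** Bianchini and Scarselli [1] construct sigmoidal networks whose Betti numbers grow exponentially in depth, using chosen weights. For random ReLU networks, Hanin et al. [6] estimate length and volume distortion, and Özkan and Hirsch [7] count activation switches by conditional Kac–Rice formulas. Those quantities depend on first derivatives. A count of critical points also requires a lower bound on the absolute Hessian determinant, in which different layers can cancel.

**Corrections to mean-field theory.** Expansions in $1/n$ are developed in [8, 9]. Tamai et al. [10] and Caesar [11] study how finite width moves the transition for the typical separation of two inputs. Our thresholds concern expected volumes and are different quantities. Singh and Singh [12] propagate covariances of input derivatives at infinite width. Section 4.6 uses two of their techniques: Gaussian integration by parts with the coupling between a preactivation and its derivative retained, and a chain-rule estimate for the iterated variance map.

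**Random flows and matrix products.** Curvature under isotropic Brownian flows is studied by Cranston and Le Jan [13]. Vadlamani and Adler [14] compute expected Lipschitz–Killing curvatures for such flows. These are signed, so the one corresponding to critical points is just the Euler characteristic. Transfer operators for moments of matrix products go back to Kesten [15], and maxima of volume growth rates over dimensions appear in Yomdin's work on entropy [16]. The neuron rescaling in our lower bound is familiar as a symmetry of ReLU networks [17]. Here it preserves the value and the Jacobian at one input while changing the Hessian.

We know of no earlier determination of the depth law for critical points of a smooth network of finite width.

## 3. Setup

The network has width $n$ and is defined by

$$z^0=x,\qquad h^\ell=W_\ell z^{\ell-1}+b_\ell,\qquad z^\ell=\phi(h^\ell),\qquad u(x)=\langle a,z^L\rangle .$$

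The entries of $W_\ell$, $b_\ell$ and $a$ are independent centered Gaussians with variances $\sigma_w^2/n$, $\sigma_b^2$ and $1$.

### 3.1 Critical points and volumes

Inputs lie on a compact smooth submanifold $M\subset\mathbb R^n$ without boundary, of dimension $1\le d<n$. An input layer with fan-in $n_0\le n$ reduces to this case by padding with zeros and rescaling $M$. Let $N_{L,\iota}$ count the critical points of $u|_M$ whose Hessian has exactly $\iota$ negative eigenvalues, and put $N_L=\sum_\iota N_{L,\iota}$.

The layer Jacobians and their products are

$$A_\ell=\operatorname{diag}\big(\phi'(h^\ell)\big)W_\ell,\qquad P_\ell=A_\ell\cdots A_1,\qquad P_0=I.$$

For a $k$-dimensional subspace $E$, write $|A|_E$ for the factor by which $A$ multiplies $k$-volume on $E$. It equals $1$ when $k=0$.

### 3.2 Mean-field quantities

With $h\sim\mathcal N(0,q)$, define

$$V(q)=\sigma_b^2+\sigma_w^2\,\mathbb E\,\phi(h)^2,\qquad \chi(q)=\sigma_w^2\,\mathbb E\,\phi'(h)^2,\qquad \kappa=\log\chi .$$

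For tanh, $V$ has a unique fixed point $q^*$, as the proof of Proposition 5 shows. We put $\chi_1=\chi(q^*)$ and $\lambda=V'(q^*)$.

### 3.3 Assumptions

**(A1)** The activation is smooth and bounded, $\phi'>0$, $|\phi''|\le C\phi'$, and $\phi''\ne0$ almost everywhere.

**(A2)** Both $\sigma_w$ and $\sigma_b$ are positive.

Tanh, arctan and the logistic function satisfy A1. The assumption gives $ce^{-C|h|}\le\phi'(h)\le C$. It also makes $x\mapsto z^L$ a diffeomorphism onto its image, almost surely.

In Sections 4.1–4.5, the positive constants $c,C$, and those implied by $\asymp$, may depend on $n,M,\phi,\sigma_w,\sigma_b$. They never depend on the depth, the input point or a choice of frame.

## 4. Theory

We expand the Hessian determinant as a sum over sets of $d$ neurons. Each term has a mean controlled by the volume rates, which gives the upper bound. For the lower bound, we show that terms from distant layers are seldom large together, and that one term can be made dominant at bounded cost.

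### 4.1 Two preliminaries

**Lemma 1 (Normal directions).** *Let $A$ be invertible and $\dim E=k<n$. The map $\nu\mapsto A^{-\top}\nu/|A^{-\top}\nu|$ is a bijection from the unit sphere of $E^\perp$ to that of $(AE)^\perp$, with Jacobian*

$$\frac{|A|_E}{|\det A|\,|A^{-\top}\nu|^{n-k}} .$$

*Proof.* In orthonormal bases adapted to $E$ and $AE$, the matrix $A$ is block triangular. Hence $A^{-\top}$ maps $E^\perp$ onto $(AE)^\perp$ with absolute determinant $|A|_E/|\det A|$. Polar coordinates give the formula. ∎

**Lemma 2 (Krein–Rutman [18, Theorem 19.3]).** *Let $\mathcal S$ be a compact metric space. Suppose a compact linear operator on $C(\mathcal S)$ maps every nonzero nonnegative function to a strictly positive one. Then it has a strictly positive eigenfunction with positive eigenvalue.*

### 4.2 The volume rates

For invertible $A$ and an orthogonal frame $O$, write $AO=O'R$, where $O'$ is orthogonal and $R$ is upper triangular with positive diagonal $r_1,\dots,r_n$. Let $E$ be the span of the first $k$ columns of $O$, and let $\nu$ be its last column. Then $A^{-\top}\nu$ is $1/r_n$ times the last column of $O'$. For $0\le k\le d$, set

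$$\omega_k(A,O)=\frac{(r_1\cdots r_k)^2\,r_n^{\,n-k}}{r_1\cdots r_n}=\frac{|A|_E^2}{|\det A|\,|A^{-\top}\nu|^{n-k}} .\tag{1}$$

Diagonals of triangular matrices multiply, so

$$\omega_k(BA,O)=\omega_k(B,O')\,\omega_k(A,O).$$

Passing a frame $O_0$ through the layers in this way gives a Markov chain $(z^\ell,O_\ell)$. Let $\mathcal Z$ be the closure of $\phi(\mathbb R)^n$.

**Proposition 1 (Rates).** *There are $\rho_0=1$ and $\rho_1,\dots,\rho_d>0$, independent of $M$ and continuous in $\sigma_w$, such that uniformly over $z^0\in M\cup\mathcal Z$ and $O_0$,*

$$\mathbb E\,\omega_k(P_L,O_0)\asymp\rho_k^L,\qquad \mathbb E\int|P_L|_E\,dE\asymp\rho_k^L .\tag{2}$$

*Here $dE$ is the uniform law on $k$-dimensional subspaces. Moreover, there is $\theta\in(0,1)$ such that, for every fixed $C_0$ and all $L\ge1$,*

$$\mathbb E\Big[\sqrt{\omega_j\omega_k}\,(P_L,O_0)\,e^{C_0|h^L|}\Big]\le C\,(\rho_j\rho_k)^{L/2}\,\theta^{L\mathbf 1\{j\ne k\}} .\tag{3}$$

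*Proof.* Consider one step from $(z,O)$ to $(z',O')$. By (1),

$$\omega_k\le \frac{\|A\|^{n+k-1}}{|A|_{\nu^\perp}}\le \frac{Ce^{C|h|}\,\|W\|^{n+k-1}}{|W|_{\nu^\perp}} .$$

The last denominator is a constant times a product of independent chi variables with $2,\dots,n$ degrees of freedom. Its reciprocal is therefore in $L^{3/2}$. Hölder's inequality gives, for every $C_0$ and uniformly for bounded $z$,

$$\mathbb E\big[\omega_k\,e^{C_0(|h|+\|W\|)}\big]\le C.\tag{4}$$

On $\mathcal S=\mathcal Z\times O(n)$ define

$$\mathcal T_k\psi(z,O)=\mathbb E\big[\omega_k(A,O)\,\psi(z',O')\big].$$

Put $\widetilde W=WO$ and $y=O^\top z$. The variables $\omega_k,z',O'$ are functions of $(\widetilde W,h)$ alone. This pair has the positive density

$$f_y(\widetilde W,h)=f_W(\widetilde W)\,f_b(h-\widetilde Wy),$$

where $f_W$ and $f_b$ are the weight and bias densities. We have $|\nabla_yf_y|\le C\|\widetilde W\|\,|h-\widetilde Wy|\,f_y$. By (4), $\mathcal T_k\psi$ is thus Lipschitz in $y$ on bounded sets, with constant $C\|\psi\|_\infty$. The Arzelà–Ascoli theorem shows that $\mathcal T_k$ is compact.

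The map $(\widetilde W,h)\mapsto(z',O')$ is continuous for invertible $\widetilde W$ and has dense range in $\mathcal S$. Lemma 2 therefore applies and gives $\mathcal T_k\psi_k=\rho_k\psi_k$ with $\psi_k>0$. The same equation extends $\psi_k$ to a positive continuous function for $z\in M$.

Since $\psi_k\asymp1$, iteration gives the first part of (2). By Lemma 1, the average of $\omega_k(A,O)$ over unit $\nu\perp E$ is exactly $|A|_E$. Averaging over $O_0$ gives the second part, and shows that $\rho_0=1$.

For continuity, fix $\psi_k$ at one value of $\sigma_w$. Differentiating the density in $\sigma_w$ and using (4) shows that $\mathcal T_k\psi_k/\psi_k$ varies continuously with $\sigma_w$ in the supremum norm. By iteration, its infimum and supremum enclose $\rho_k$.

Finally, Cauchy–Schwarz gives

$$\mathbb E\Big[\sqrt{\omega_j\omega_k}\,\sqrt{\psi_j\psi_k}(z',O')\Big]\le\sqrt{\rho_j\rho_k}\,\sqrt{\psi_j\psi_k}(z,O).$$

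Replacing $\widetilde W$ by $t\widetilde W$, with $t>0$ and $h$ fixed, leaves $(z',O')$ unchanged and multiplies $\omega_j/\omega_k$ by $t^{j-k}$. So the inequality is strict when $j\ne k$. Both sides are continuous on the compact set of starting states, so it then holds with a uniform extra factor $\theta<1$. Iterating over $L-1$ steps and applying (4) to the last step proves (3). ∎

### 4.3 The count as a sum over neurons

Fix $x\in M$ and a unit normal $\nu$ at $x$. Choose a chart whose derivative $J_0$ at $x$ has orthonormal columns. Let $O_0$ be a frame with first $d$ columns $J_0$ and last column $\nu$. Put

$$J_\ell=P_\ell J_0,\qquad T_\ell=\operatorname{range}J_\ell,\qquad g_\ell=P_\ell^{-\top}\nu,\qquad \varpi=\omega_0(P_L,O_0).$$

The first $d$ columns of $O_\ell$ span $T_\ell$, and its last column is $g_\ell/|g_\ell|$. Let $H_\ell$ be the vector-valued Hessian of $z^\ell$ in the chart. Define the symmetric $d\times d$ matrix $Q=\langle g_L,H_L\rangle$.

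**Proposition 2 (Counting formula).** *Almost surely all critical points are nondegenerate, and*

$$\mathbb E N_{L,\iota}=\frac1{|S^{n-1}|}\int_M\int_{\nu\perp T_xM,\ |\nu|=1}\mathbb E\big[\varpi\,|\det Q|\,\mathbf 1\{\operatorname{ind}Q=\iota\}\big]\,d\nu\,dx .\tag{5}$$

*Proof.* Condition on the hidden layers. Critical points correspond to preimages of $a/|a|$ under the Gauss map $(y,\nu')\mapsto\nu'$ of the unit normal bundle of $z^L(M)$. The Jacobian of this map is the absolute determinant of the second fundamental form in direction $\nu'$, which is also the Hessian of the corresponding height function [19]. Sard's theorem gives nondegeneracy, and the area formula gives the mean count over $a$.

Substitute $y=z^L(x)$ and $\nu'=g_L/|g_L|$, and write $v=|P_L|_{T_0}$. Then $dy=v\,dx$, and Lemma 1 gives

$$d\nu'=v\,|\det P_L|^{-1}|g_L|^{d-n}\,d\nu.$$

The second fundamental form has the same index as $Q$ and absolute determinant $|\det Q|\,v^{-2}|g_L|^{-d}$. The product of the three factors is $\varpi|\det Q|$. ∎

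By the chain rule, the $i$th component of $H_\ell-A_\ell H_{\ell-1}$ is

$$\frac{\phi''}{\phi'^2}(h^\ell_i)\,(J_\ell^\top e_i)(J_\ell^\top e_i)^\top.$$

Since $A_\ell^\top g_\ell=g_{\ell-1}$, pairing with $g_\ell$ and summing over layers gives

$$Q=\sum_{\ell=0}^L\sum_{i=1}^nQ_{\ell i},\qquad Q_{\ell i}=|g_\ell|\,\eta_{\ell i}\,(J_\ell^\top v_{\ell i})(J_\ell^\top v_{\ell i})^\top .\tag{6}$$

For $\ell\ge1$, the factors are

$$v_{\ell i}=e_i,\qquad \eta_{\ell i}=\frac{g_{\ell,i}}{|g_\ell|}\,\frac{\phi''}{\phi'^2}(h_i^\ell),\qquad |\eta_{\ell i}|\le Ce^{C|h^\ell|}.$$

The terms with $\ell=0$ are the spectral decomposition of the second fundamental form of $M$, padded with zeros. They have $|v_{0i}|=1$ and $|\eta_{0i}|\le C$.

The Cauchy–Binet formula gives a sum over sets $S$ of $d$ pairs $(\ell,i)$:

$$\det Q=\sum_Sc_S,\qquad c_S=\Big(\prod_{(\ell,i)\in S}|g_\ell|\,\eta_{\ell i}\Big)\det\big(J_\ell^\top v_{\ell i}:(\ell,i)\in S\big)^2 .\tag{7}$$

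Put $Y_S=\varpi|c_S|$. List the layers of $S$ as $\ell_1\ge\dots\ge\ell_d$, and set $\ell_0=L$ and $\ell_{d+1}=0$. The *gaps* of $S$ are $\Delta_k=\ell_k-\ell_{k+1}$. The *level* of a layer $\ell\in(\ell_{k+1},\ell_k]$ is $k_S(\ell)=k$.

The determinant in (7) can be built backwards through the network. Start at layer $L$ with the constant $0$-form. At each layer $\ell$, take the wedge product with the covectors $v_{\ell i}$ for $(\ell,i)\in S$. If $\ell\ge1$, pull the result back from $T_\ell$ to $T_{\ell-1}$ by $A_\ell$. The form pulled through layer $\ell$ has degree $k_S(\ell)$. Evaluating the final $d$-form on $J_0$ gives the determinant, up to sign.

### 4.4 The size and overlap of the terms

**Proposition 3 (Overlap).** *Let $S$ and $S'$ have layers $(\ell_j)$ and $(\ell'_j)$. Then*

$$\mathbb E\sqrt{Y_SY_{S'}}\le C\,\theta^{\max_j|\ell_j-\ell'_j|}\prod_{\ell=1}^L\sqrt{\rho_{k_S(\ell)}\,\rho_{k_{S'}(\ell)}} .\tag{8}$$

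*Proof.* Cut $(0,L]$ at the layers of $S\cup S'$. This leaves at most $2d+1$ nonempty intervals $(\ell,m]$, on each of which both levels are constant. For such an interval, let $P=A_m\cdots A_{\ell+1}$. Let $\pi_k$ be the product of the $k$ largest singular values of $P|_{T_\ell}$, and set

$$\Omega_k=\omega_0(P,O_\ell)\,\big(|g_m|/|g_\ell|\big)^k\,\pi_k^2 .$$

Pullback by $P$ multiplies the norm of a $k$-form by at most $\pi_k$. Wedging with a unit covector does not increase the norm. Also, $\prod_{j=1}^d|g_{\ell_j}|$ is the product over intervals of $(|g_m|/|g_\ell|)^{k_S(m)}$. Hence

$$Y_S\le C\prod_{(\ell,m]}e^{C|h^m|}\,\Omega_{k_S(m)},$$

and the same holds for $S'$.

Let a Haar-distributed $U\in O(d)$ act on the first $d$ columns of $O_\ell$. Express the rotated columns in the right singular basis of $P|_{T_\ell}$. This gives a Haar matrix, whose leading $k\times k$ minor we call $D_k$. Projection onto the first $k$ left singular vectors shows that

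$$\omega_k(P,O_\ell U)\ge D_k^2\,\Omega_k .$$

The mean of $|D_jD_k|$ is a positive constant. Therefore

$$\sqrt{\Omega_j\Omega_k}\le C\int\sqrt{\omega_j\omega_k}\,(P,O_\ell U)\,dU .$$

Now integrate out the intervals from last to first. On each one, apply (3) with starting state $(z^\ell,O_\ell U)$. This gives the product in (8), with a factor $\theta$ for every layer at which the two levels differ. For each $j$, they differ on all $|\ell_j-\ell'_j|$ layers between $\ell_j$ and $\ell'_j$. ∎

For a matching lower bound, call a layer $1\le\ell<L$ *regular* if

$$\|W_\ell^{\pm1}\|,\ \|W_{\ell+1}^{\pm1}\|,\ |h^\ell|,\ |h^{\ell+1}|\le K,\qquad \min_i|\eta_{\ell i}|\ge1/K .$$

Each $\eta_{\ell i}$ is an almost everywhere nonzero function of the pair $(\widetilde W,h)$ at layer $\ell$. The densities $f_y$, for $y$ in a closed ball, form a compact subset of $L^1$. We can therefore fix $K$ so that every such layer is regular with conditional probability at least $1/2$, given the preceding layers.

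**Proposition 4 (One term).** *Fix layers $\ell_1>\dots>\ell_d$ with all gaps $\Delta_0,\dots,\Delta_d\ge2$. Let $\mathcal R$ be the event that these layers are all regular. Some deterministic set $S$ with these layers satisfies*

$$\mathbb E[Y_S\mathbf 1_{\mathcal R}]\ge c\prod_{k=0}^d\rho_k^{\Delta_k}.$$

*Proof.* We choose the neurons during the backward construction, tracking the value of each $k$-form on the first $k$ columns of the current frame.

Suppose a $(k-1)$-form $\vartheta$ arrives at layer $\ell_k$, where the frame has columns $o_1,\dots,o_n$. The linear functional

$$v\mapsto(\vartheta\wedge v)(o_1,\dots,o_k)$$

takes the value $\vartheta(o_1,\dots,o_{k-1})$ at $v=o_k$. Some coordinate vector $e_i$ therefore gives at least $n^{-1/2}$ times this value in modulus. Each subsequent pullback multiplies the tracked value by exactly $r_1\cdots r_k$.

It follows from (1) and (7) that, on $\mathcal R$,

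$$\max_SY_S\ge(nK)^{-d}\prod_{\ell=1}^L\omega_{k(\ell)}(A_\ell,O_{\ell-1}).$$

The maximum is over the $n^d$ sets with the given layers, and $k(\ell)$ is their common level.

Multiply by $\mathbf 1_{\mathcal R}$ and integrate from the last layer to the first. The pairs $\{\ell_j,\ell_j+1\}$ are disjoint. Each contributes at least a constant, because regularity has probability at least $1/2$ and bounds both weights below. The remaining stretch at level $k$ contributes at least $c\rho_k^{\Delta_k}$, by (2). Bounding the maximum by the sum shows that one of the $n^d$ sets satisfies the claim. ∎

### 4.5 Growth at finite width

Put

$$\rho_*=\max_{0\le k\le d}\rho_k,\qquad \mu=\#\{0\le k\le d:\rho_k=\rho_*\}.$$

**Theorem 1 (Depth law).** *Under A1 and A2, for every index $0\le\iota\le d$ and all $L\ge2d+2$,*

$$c\,L^{\mu-1}\rho_*^L\le\mathbb EN_{L,\iota}\le\mathbb EN_L\le C\,L^{\mu-1}\rho_*^L .$$

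*Proof.* By (5), it suffices to bound the integrand uniformly in $(x,\nu)$. Write $Y=\sum_SY_S$.

*Upper bound.* Taking $S'=S$ in (8) gives

$$\mathbb E\big[\varpi|\det Q|\big]\le\mathbb EY\le C\sum_{\Delta_0+\dots+\Delta_d=L}\ \prod_k\rho_k^{\Delta_k}\le CL^{\mu-1}\rho_*^L .$$

In the last step, the gaps with $\rho_k<\rho_*$ contribute convergent geometric series. The other $\mu$ gaps can be chosen in at most $(L+1)^{\mu-1}$ ways.

*A term comparable to the whole sum.* Call a gap vector admissible if all gaps are at least $2$, with equality whenever $\rho_k<\rho_*$. There are at least $cL^{\mu-1}$ admissible vectors. For each one, Proposition 4 gives a set $S$ with

$$\mathbb E[Y_S\mathbf 1_{\mathcal R}]\ge c_0\rho_*^L .$$

For $\Lambda\ge1$, Proposition 3 gives

$$\mathbb E\big[Y_S\mathbf 1\{Y>\Lambda Y_S\}\big]\le\Lambda^{-1/2}\sum_{S'}\mathbb E\sqrt{Y_SY_{S'}}\le C\Lambda^{-1/2}\rho_*^L,$$

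because $\sum_{v\in\mathbb Z^d}\theta^{|v|_\infty}<\infty$. Fix $\Lambda$, independently of $L$ and $S$, so that the right side is at most $c_0\rho_*^L/2$. The event $\mathcal E_S=\mathcal R\cap\{0<Y\le\Lambda Y_S\}$ then satisfies

$$\mathbb E[Y_S\mathbf 1_{\mathcal E_S}]\ge c\rho_*^L .\tag{9}$$

On this event, write the $d$ matrices $Q_{\ell i}$ indexed by $S$ as $\epsilon_jt_jt_j^\top$, with $\epsilon_j=\pm1$. The matrix $B=(t_1,\dots,t_d)$ has $(\det B)^2=|c_S|>0$, and

$$B^{-1}QB^{-\top}=\operatorname{diag}(\epsilon_j)+X .$$

Each term outside $S$ contributes a matrix $\pm ww^\top$ to $X$. By Cramer's rule, $w_j^2=|c_{S'}|/|c_S|$, where $S'$ is obtained by putting that term in place of the $j$th member of $S$. These sets $S'$ are all distinct, so $\|X\|\le\Lambda$.

We may restrict $\mathcal E_S$ to one deterministic sign vector $(\epsilon_j)$, losing a factor of at most $2^d$ in (9).

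*Making the term dominant.* At the fixed input $x$, use $(W_\ell,h^\ell)_{\ell\le L}$ as coordinates on the parameter space. Their density is

$$\prod_\ell f_W(W_\ell)\,f_b(h^\ell-W_\ell z^{\ell-1}).\tag{10}$$

Choose $\tau_j=\pm2\Lambda$ so that exactly $\iota$ of the numbers $\tau_j\epsilon_j$ are negative. For the $j$th member $(\ell,i)$ of $S$, multiply row $i$ of $W_\ell$ by $\tau_j$ and divide column $i$ of $W_{\ell+1}$ by $\tau_j$. Do this for every $j$, keeping all preactivations fixed, and call the resulting map $\mathcal M_S$.

Each such operation preserves $A_{\ell+1}A_\ell$. It multiplies $J_\ell^\top e_i$ by $\tau_j$ and divides $g_{\ell,i}$ by $\tau_j$. It therefore multiplies $Q_{\ell i}$ by $\tau_j$, while preserving $\varpi$ and every other term of (6).

After the map, $B^{-1}QB^{-\top}=\operatorname{diag}(\tau_j\epsilon_j)+X$. This matrix has index $\iota$, and all its eigenvalues have modulus at least $\Lambda$. The new value of $\varpi|\det Q|$ is thus at least the old value of $Y_S$.

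The map $\mathcal M_S$ is linear with absolute determinant one. It changes the factors of (10) at only $2d$ layers. On $\mathcal R$, the arguments of those factors are bounded both before and after the map, so the density ratio is at least a constant. Changing variables in (9) gives

$$\mathbb E\big[\varpi|\det Q|\,\mathbf 1\{\operatorname{ind}Q=\iota\}\,\mathbf 1_{\mathcal M_S\mathcal E_S}\big]\ge c\rho_*^L .\tag{11}$$

*Summation.* The map multiplies $|c_S|$ by $(2\Lambda)^d$ and every other $|c_{S'}|$ by at most $(2\Lambda)^{d-1}$. Before the map, $|c_{S'}|\le\Lambda|c_S|$. So $S$ is the unique maximizer of $|c_{S'}|$ on $\mathcal M_S\mathcal E_S$, and these events are disjoint for different $S$. Summing (11) over admissible gap vectors completes the proof. ∎

### 4.6 The rates at large width

From here on, $\phi=\tanh$. Fix $d$, $\sigma_b>0$ and a compact interval $\mathcal I\subset(0,\infty)$ of values of $\sigma_w$. With derivatives evaluated at $q^*$, put

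$$\gamma_1=\frac{\kappa'}{1-\lambda},\qquad \gamma_2=\frac{\kappa''+\gamma_1V''}{1-\lambda^2},\qquad \gamma_3=\frac{\kappa'}{1-\lambda^2/\chi_1}.$$

The proof below shows that the denominators are positive. For $h\sim\mathcal N(0,q^*)$, let $w=\sigma_w^2\phi'(h)^2/\chi_1$ and $\zeta=\sigma_w^2\phi(h)^2$. Define

$$\alpha=\tfrac14\operatorname{Var}w-\tfrac14\gamma_2\operatorname{Var}\zeta-\gamma_3\,\mathbb E[\zeta w],\qquad \beta=\tfrac14\mathbb Ew^2-\tfrac18\operatorname{Var}(w+\gamma_1\zeta).\tag{12}$$

**Proposition 5 (First correction).** *As $n\to\infty$, uniformly for $\sigma_w\in\mathcal I$ and $0\le k\le d$,*

$$\log\rho_k=\frac k2\log\chi_1-\frac{\alpha k+\beta k^2}{n}+o(1/n).\tag{13}$$

*Proof.* The case $k=0$ is immediate, so let $k\ge1$.

*Reduction to two variables.* For $z\in\mathcal Z$ and a $k$-dimensional subspace $E$ with orthogonal projection $\Pi_E$, set

$$q=\sigma_b^2+\sigma_w^2|z|^2/n,\qquad t=\sigma_w^2|\Pi_Ez|^2/n.$$

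The state $s=(q,t)$ lies in $\mathcal D=\{\sigma_b^2\le q\le\bar q,\ 0\le t\le q\}$, where $\bar q=\sigma_b^2+\max_{\mathcal I}\sigma_w^2$.

Take an orthonormal basis $J$ of $E$ with first vector along $\Pi_Ez$, and let $\xi_i$ be the $i$th row of $\sqrt n\,WJ/\sigma_w$. The pairs $(h_i,\xi_i)$ are independent centered Gaussians, with

$$\operatorname{Var}h_i=q,\qquad \operatorname{Cov}\xi_i=I_k,\qquad \mathbb E[h_i\xi_i]=\sqrt t\,e_1.$$

Define

$$\hat q=\sigma_b^2+\frac{\sigma_w^2}n\sum_i\phi(h_i)^2,\qquad v=\frac{\sigma_w^2}n\sum_i(\phi\phi')(h_i)\,\xi_i,\qquad G=\frac{\sigma_w^2}n\sum_i\phi'(h_i)^2\xi_i\xi_i^\top .$$

Then $|A|_E=\sqrt{\det G}$, and the state of $(z',AE)$ is $\hat s=(\hat q,v^\top G^{-1}v)$. Gaussian integration by parts gives

$$\mathbb E\hat q=V(q),\qquad \mathbb Ev=V'(q)\sqrt t\,e_1,\qquad \mathbb EG=\chi(q)I+2t\chi'(q)e_1e_1^\top .$$

The limiting state map and volume factor are therefore

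$$\Phi(q,t)=\Big(V,\ \frac{V'^2\,t}{\chi+2t\chi'}\Big),\qquad \Gamma(q,t)=\chi^{k/2}(1+2t\kappa')^{1/2}.$$

*Contraction.* For tanh we have $\chi'<0$ and $0\le h\phi\phi'\le\phi^2$. Hence

$$\chi+2t\chi'\ge\chi+2q\chi'=\frac{\sigma_w^2\,\mathbb E[h^2\phi'^2]}q>0,\qquad 0\le qV'=\sigma_w^2\,\mathbb E[h\phi\phi']\le V-\sigma_b^2 .$$

Cauchy–Schwarz also gives $(qV')^2\le(V-\sigma_b^2)\,\sigma_w^2\,\mathbb E[h^2\phi'^2]$. Thus $\Phi$ contracts distances in $\log q$, and multiplies $t/q$, by factors at most $1-\sigma_b^2/\bar q$. It maps $\mathcal D$ into itself, and all orbits converge geometrically to $s^*=(q^*,0)$. The derivative $D\Phi(s^*)=\operatorname{diag}(\lambda,\lambda^2/\chi_1)$ has norm less than one.

The first three derivatives of the iterates $\Phi^j$ also decay geometrically, by the chain-rule argument of [12, Lemma 2]. Indeed, after a bounded number of steps every orbit stays where $\|D\Phi\|\le\bar\lambda<1$, so $D\Phi^j=O(\bar\lambda^j)$. Each higher derivative solves an affine recursion with the same multiplier and with forcing $O(\bar\lambda^{2j})$.

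Consequently

$$\Psi(s)=\sum_{j\ge0}\log\frac{\Gamma(\Phi^js)}{\Gamma(s^*)}$$

is $C^3$ on $\mathcal D$, uniformly in $\sigma_w$, and satisfies

$$\Gamma(s)\,e^{\Psi(\Phi s)}=\chi_1^{k/2}e^{\Psi(s)}.\tag{14}$$

*An approximate eigenfunction.* Consider $F(\hat q,v,G)=\sqrt{\det G}\,e^{\Psi(\hat s)}$ on the convex set where $G\succ0$ and $\hat s\in\mathcal D$. It is uniformly $C^3$ near the means and bounded by $C\|G\|^{k/2}$. Its arguments are averages of independent variables with bounded moments of every order. Taylor expansion and (14) give

$$\mathbb EF=\chi_1^{k/2}e^{\Psi(s)}\Big(1+\frac{\varepsilon(s)}n+O(n^{-3/2})\Big).$$

Here $\varepsilon$ is determined by the Hessian of $F$ at the mean and by the covariance of one summand. It is Lipschitz in $(q,\sqrt t)$.

The series $f=\sum_{j\ge0}\big(\varepsilon\circ\Phi^j-\varepsilon(s^*)\big)$ therefore converges uniformly to a function continuous in $(s,\sigma_w)$. It satisfies $f-f\circ\Phi=\varepsilon-\varepsilon(s^*)$. For the positive function $\psi=e^\Psi(1+f/n)$ we obtain, uniformly,

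$$\mathbb E\big[|A|_E\,\psi(\hat s)\big]=\chi_1^{k/2}\Big(1+\frac{\varepsilon(s^*)}n+o(1/n)\Big)\psi(s).$$

Iterating and comparing with (2) shows that $\log\rho_k=\frac k2\log\chi_1+\varepsilon(s^*)/n+o(1/n)$.

*The coefficient.* Differentiating (14) at $s^*$ gives $\Psi_q=k\gamma_1/2$, $\Psi_{qq}=k\gamma_2/2$ and $\Psi_t=\gamma_3$. Put $X=G/\chi_1-I$ and $\delta=\hat q-q^*$. Up to cubic terms,

$$\frac F{\chi_1^{k/2}}=1+\frac{\operatorname{tr}X+k\gamma_1\delta}2+\frac{(\operatorname{tr}X+k\gamma_1\delta)^2}8-\frac{\operatorname{tr}(X^2)}4+\frac{k\gamma_2\delta^2}4+\frac{\gamma_3|v|^2}{\chi_1}.$$

At $s^*$, the variables $h_i$ and $\xi_i$ are independent. The linear term has mean zero, and

$$n\,\mathbb E(\operatorname{tr}X+k\gamma_1\delta)^2=2k\,\mathbb Ew^2+k^2\operatorname{Var}(w+\gamma_1\zeta),\qquad n\,\mathbb E\delta^2=\operatorname{Var}\zeta,$$

$$n\,\mathbb E\operatorname{tr}(X^2)=k(k+2)\,\mathbb Ew^2-k,\qquad n\,\mathbb E|v|^2=k\chi_1\,\mathbb E[\zeta w].$$

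Adding the contributions gives $\varepsilon(s^*)=-\alpha k-\beta k^2$. ∎

### 4.7 The signs of the corrections

**Proposition 6 (Positivity).** *If $\chi_1=1$, then $\alpha>0$ and $\beta>0$.*

*Proof.* Let $p=\phi'(h)=1-\phi(h)^2$ and $m_j=\mathbb Ep^j$, with $h\sim\mathcal N(0,q)$. Define

$$x_j=\frac{\mathbb E[p^j\phi\,h]}{q\,\mathbb E[p^j\phi^2]}>0.$$

The number $qx_j$ is the mean of $h/\phi(h)$ under the Gaussian law reweighted by $p^j\phi^2$. As $|h|$ grows, $h/\phi(h)$ increases and $p$ decreases. Chebyshev's association inequality therefore gives $x_0\ge x_1\ge x_2\ge x_3$.

Gaussian integration by parts, using $dp/dh=-2p\phi$, gives

$$\frac{m_{j+1}}{m_j}=\frac{x_j+2j}{x_j+2j+1},\qquad \frac{dm_j}{dq}=2j^2m_j-j(2j+1)m_{j+1}=-\frac{jx_j\,m_j}{x_j+2j+1}.\tag{15}$$

Evaluate at $q^*$, and for this proof write $x=x_2$ and $y=x_1\ge x$. Criticality means $\sigma_w^2=1/m_2$, so

$$w=\frac{p^2}{m_2},\quad \zeta=\frac{1-p}{m_2},\quad \kappa'=-\frac{2x}{x+5},\quad \lambda=\frac y{y+2},\quad \gamma_1=-\frac{x(y+2)}{x+5}.$$

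Since $m_1\ge y/(y+1)$, equation (15) gives

$$\frac{\operatorname{Var}p}{m_2}=1-m_1\frac{y+3}{y+2}\le\frac2{(y+1)(y+2)},\qquad \frac{\operatorname{Cov}(p^2,p)}{m_2}=\frac{x+4}{x+5}-m_1\le\frac4{(y+1)(x+5)} .\tag{16}$$

*The sign of $\beta$.* By (12),

$$8m_2^2\beta=m_4+m_2^2-2|\gamma_1|\operatorname{Cov}(p^2,p)-\gamma_1^2\operatorname{Var}p .$$

By (16) and $y\ge x$, the subtracted terms total at most $2m_2r$, where

$$r=\frac{x(x+2)(x+4)}{(x+1)(x+5)^2}.$$

Cauchy–Schwarz and (15) give

$$\frac{m_4}{m_2}\ge\Big(\frac{m_3}{m_2}\Big)^2=\Big(\frac{x+4}{x+5}\Big)^2>r,\qquad m_2\ge\frac{x(x+2)}{(x+1)(x+3)}>r .$$

Hence $\beta>0$.

*The sign of $\alpha$.* We have $m_2^2\,\mathbb E[\zeta w]=m_2/(x+5)$ and $m_2^2\operatorname{Var}\zeta=\operatorname{Var}p$. Since $\operatorname{Var}w>0$, it suffices by (12) to prove

$$(\kappa''+\gamma_1V'')\,\frac{\operatorname{Var}p}{m_2}\le\frac{8x}{(x+5)^2}.\tag{17}$$

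Differentiating $\kappa'=8-10m_3/m_2$ and using $x_3\le x$ gives

$$\kappa''=10\,\frac{x+4}{x+5}\Big(\frac{3x_3}{x_3+7}-\frac{2x}{x+5}\Big)\le\frac{10x(x+1)(x+4)}{(x+5)^2(x+7)} .$$

Differentiating $V'=\sigma_w^2(3m_2-2m_1)$ gives $V''=2\lambda+3\kappa'$, so

$$-V''=\frac{6x}{x+5}-\frac{2y}{y+2}\le\frac{2x(2x+1)}{(x+2)(x+5)} .$$

By (16) and $y\ge x$, the left side of (17) is at most

$$\frac{4x}{(x+5)^2(x+2)}\left[\frac{5(x+4)}{x+7}+\frac{x(2x+1)}{x+1}\right].$$

The bracket equals $2(x+2)+\frac1{x+1}-\frac{15}{x+7}$, which is less than $2(x+2)$. This proves (17). ∎

### 4.8 The split transition

**Theorem 2 (Phase diagram for tanh).** *There is $n_1$, depending only on $d$, $\sigma_b$ and $\mathcal I$, such that the following hold for all $n\ge n_1$, all $\sigma_w\in\mathcal I$, every $M$ and every index $\iota$, as $L\to\infty$.*

1. *If $\chi_1\le1$, then $\mathbb EN_{L,\iota}\asymp1$. This includes the edge of chaos.*

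2. *Always $\mu\le2$. The expected count is therefore bounded, of order $L$, or exponentially growing.*

3. *Suppose $\chi_1-1$ takes both signs on $\mathcal I$. For each $1\le k\le d$, there is a value of $\sigma_w\in\mathcal I$ at which $\rho_*=\rho_{k-1}=\rho_k$. At every such value,*

$$\chi_1=1+\frac{2\big(\alpha+(2k-1)\beta\big)}n+o(1/n),\qquad \mathbb EN_{L,\iota}\asymp L\rho_k^L .$$

*In particular, at the first transition $\mathbb EN_{L,\iota}\asymp L$ in every dimension $d$.*

*Proof.* Proposition 5 gives

$$\log\frac{\rho_k}{\rho_{k-1}}=\frac12\log\chi_1-\frac{\alpha+(2k-1)\beta}n+o(1/n).\tag{18}$$

By Proposition 6, continuity and compactness, there is $\delta>0$ such that $\alpha,\beta\ge\delta$ wherever $|\log\chi_1|\le\delta$. Take $n$ large.

Where $|\log\chi_1|>\delta$, all $d$ numbers in (18) have the sign of $\log\chi_1$. The maximum rate is then attained only at $k=0$ or only at $k=d$.

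Where $|\log\chi_1|\le\delta$, the numbers in (18) decrease strictly in $k$. The maximum is then attained at one index or at two adjacent indices. If also $\chi_1\le1$, all the numbers are negative, so $\rho_0=1$ is the unique maximum. Parts 1 and 2 now follow from Theorem 1.

For part 3, the left side of (18) is continuous in $\sigma_w$ and takes both signs for large $n$. It therefore has a zero. Every zero lies in the second region, where strict decrease makes $k-1$ and $k$ the only maximizers. Equation (18) locates the zero, and Theorem 1 gives the growth. For $k=1$ we have $\rho_1=\rho_0=1$. ∎

## 5. A check and an example

The coefficient in (13) can be checked on a linear layer. There $w=1$ and $\gamma_1=\gamma_2=\gamma_3=0$, so (12) gives a correction of $-k^2/(4n)$. Directly, $|W|_E$ is $(\sigma_w/\sqrt n)^k$ times a product of independent chi variables with $n,\dots,n-k+1$ degrees of freedom. Their means give the same correction,

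$$-\sum_{j=0}^{k-1}\frac{2j+1}{4n}=-\frac{k^2}{4n}.$$

For a sense of scale, take tanh with $\sigma_b^2=0.05$. The critical constants reported in [12] determine

$$(m_1,m_2,m_3,m_4)\approx(0.70468,\ 0.56787,\ 0.48716,\ 0.43285).$$

They give $\alpha\approx0.17$ and $\beta\approx0.17$. The first three transitions then lie near $n(\chi_1-1)=0.7$, $1.4$ and $2.1$. No proof uses these numerical values.

## 6. Discussion

By the Morse inequalities, the total Betti number of a decision region $\{u\le t\}\cap M$ is at most $N_L$ for every regular value $t$. At the standard critical initialization, the expected topological complexity of a sufficiently wide tanh network is therefore bounded over all depths. For a closed input curve, $\pi\,\mathbb EN_L$ is the expected total curvature of its last hidden representation. Theorem 1 thus also gives the finite-width depth law for the expressivity measure of [2].

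Expansion (7) suggests why infinite width gives a different critical exponent, although we offer this only as an interpretation. There are of order $L^d$ choices of layers. When their terms have comparable sizes and fluctuating signs, one expects a sum of order $L^{d/2}$. At finite width, Proposition 3 shows that distant terms have almost disjoint mass, so their absolute values add. Proposition 6 ensures that at most a one-parameter family of them attains the leading exponential order.

The expectation may be dominated by rare networks. Markov's inequality and the Borel–Cantelli lemma give

$$\limsup_{L\to\infty} L^{-1}\log N_L\le\log\rho_*\qquad\text{almost surely},$$

but we do not claim equality. The proof also needs random biases and a strictly increasing bounded activation, so it does not cover zero-bias or ReLU networks.

## 7. Conclusions

At finite width, the growth rates of expected volume in dimensions $0,\dots,d$ determine the expected number of critical points of each index, up to constants independent of depth. For wide tanh networks, the edge of chaos lies in the bounded phase. It is followed by $d$ transitions at spacing of order $1/n$, and growth at the first is linear in depth.

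Two problems remain. One is the dependence of the constants on width, which would describe the crossover from the infinite-width law to the present one. The other is the almost sure growth rate.
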